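# A Short Proof of Linear Convergence for Inexact Cyclic Proximal Point Algorithms in Hadamard Spaces, Given a Common Zero and an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kundu, Paul and Choudhury state linear and superlinear convergence theorems, under metric subregularity, for three inexact proximal point algorithms in Hadamard spaces: a single-operator method, a cyclic method and a double sum cyclic method. The two cyclic theorems are false as stated, already for a weighted Fermat–Torricelli problem on the real line. Their proofs tacitly assume that the summands have a common minimizer. With this assumption added, we obtain the rates for all three algorithms from one short nested-ball argument. Superlinear convergence then requires no uniqueness of the solution. The single-operator rates need no added assumption, although an accompanying estimate needs a proviso when the starting point is already a solution. We also shorten the proofs of finite termination under normal cone and single-valuedness conditions, again assuming a common minimizer in the cyclic case.

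**Keywords:** Hadamard space, proximal point algorithm, metric subregularity, common zero, Fermat–Torricelli problem.

**Mathematics Subject Classification 2020:** 47H05, 49J53, 65K10, 90C25

## 1 Introduction

The Fermat–Torricelli problem asks for a point whose total distance to several given points is least. Each distance has an explicit proximal mapping, whereas their sum usually does not. It is therefore natural to apply the individual proximal mappings one after another.

The proximal point algorithm (PPA) originates with Martinet [13] and Rockafellar [14]. Linear rates under error bounds were obtained by Luque [12] and Leventhal [9], and Rockafellar [15] gave sharper criteria for linear and superlinear convergence to a possibly nonunique solution. Wang, Li, López and Yao [16] treated Hadamard manifolds. In Hadamard spaces, the method was introduced by Bačák [1], and the monotone vector fields used below by Chaipunya, Kohsaka and Kumam [6].

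Two other quantitative works are close to ours. Lauster and Luke [8] prove linear convergence of exact compositions of proximal mappings to a fixed point, assuming an error bound for the whole composition. Louzeiro, Serra and Vieira [10] obtain rates for one convex function on a finite-dimensional Hadamard manifold, with summable relative errors and a growth condition that forces a unique minimizer.

Our subject is the paper of Kundu, Paul and Choudhury [7]. Let $A_1,\dots,A_M$ be monotone operators on a Hadamard space $X$, each satisfying the surjectivity condition. Given $x_0\in X$, $r_n>0$ and $\epsilon_n\ge0$, consider

$$
\begin{aligned}
&x_n^{(0)}=x_n,\qquad x_n^{(i)}=J_{r_n}^{A_i}\big(x_n^{(i-1)}\big)\quad(1\le i\le M),\\
&y_n=x_n^{(M)},\qquad d(x_{n+1},y_n)\le\epsilon_n .
\end{aligned}\tag{1.1}
$$

The case $M=1$ is the inexact PPA. The choice $A_i=\partial f_i$ gives the inexact cyclic splitting proximal point algorithm (SPPA), and listing the terms of a double sum lexicographically gives its double sum version. Put $\lambda_n=1/r_n$ and $\delta_n=\epsilon_n/d(x_{n+1},x_n)$, where $0/0=0$ and $c/0=+\infty$ for $c>0$. The parameter condition of [7] is

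$$
\delta_n\to0,\qquad \sup_n\lambda_n<+\infty. \tag{1.2}
$$

The main result of [7] is a rate theorem developed in three stages, Theorems 4.3, 6.3 and 6.5 there. **The last two stages cannot be proved as printed, because they are false.** We do the following.

1. **One proof for all three stages.** Theorem 3.1 gives the rates under (1.2), a common zero, and an error bound for the last operator. It yields the convergence assertions of [7, Theorem 4.3] under the original hypotheses. It yields [7, Theorems 6.3 and 6.5] when the summands have a common minimizer.

2. **Superlinear convergence without uniqueness.** In these results, the solution set need not be a singleton.

3. **Counterexamples.** Without a common minimizer, the cyclic method can satisfy all hypotheses of [7] and converge to a wrong point. The assumption we add is equivalent to the validity, for all starting points, of the first inequality in the cyclic analysis of [7].

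The ingredients of the proof are classical. The contraction estimate for an exact resolvent is that of [9, 12, 14]. Bounding a step by the distance to the solution set is done in [7, Lemma 4.2] and [8, Lemma 17]; see also [11]. Nested balls controlled by a decreasing potential are familiar from Caristi's theorem [5].

The simplification is that one bound on the step length does two jobs: it absorbs the computational error, and it makes the balls nested. The intermediate steps of a cycle never have to be measured. Thus the proof of Theorem 3.1 avoids the projections, the Cauchy–Schwarz estimate over a cycle and the products of contraction factors used in [7]. It also needs neither the calculus of compositions of [8] nor a preliminary convergence theorem as in [10].

Section 2 fixes the definitions. Section 3 contains the main proof, and Section 4 treats finite termination. Section 5 applies both to sums of convex functions. The counterexamples are in Section 6.

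## 2 Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space, and $B(x,R)$ denotes an open ball.

### 2.1 Tangent Cones

For $y\ne x$, let $\mu_{x,y}$ be the direction at $x$ of the geodesic to $y$. The tangent cone $T_xX$ consists of the zero vector $0_x=\mu_{x,x}$ and the vectors $t\mu_{x,y}$ of norm $t>0$. We set

$$
g_x(t\mu_{x,y},t'\mu_{x,z})=tt'\cos\angle_x(y,z),
$$

where $\angle_x$ is the Alexandrov angle, and $g_x=0$ if either argument is zero. Alexandrov angles do not exceed Euclidean comparison angles [4, Proposition II.1.7]. Hence

$$
\angle_y(u,z)\ge\frac\pi2\quad\Longrightarrow\quad d^2(y,z)+d^2(y,u)\le d^2(u,z). \tag{2.1}
$$

### 2.2 Monotone Operators and Resolvents

An operator $A$ assigns a set $A(x)\subseteq T_xX$ to each $x\in X$. It is *monotone* if

$$
g_x(\eta,\mu_{x,y})+g_y(\nu,\mu_{y,x})\le0\qquad\text{for all }\eta\in A(x),\ \nu\in A(y).
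$$

It satisfies the *surjectivity condition* if, for all $u\in X$ and $r>0$, some $y\in X$ satisfies

$$
r^{-1}d(y,u)\,\mu_{y,u}\in A(y). \tag{2.2}
$$

For monotone $A$ this point is unique [6, Proposition 3.4], and we denote it by $J_r^A(u)$. All operators below are monotone and satisfy the surjectivity condition. We write

$$
A^{-1}(0)=\{z:0_z\in A(z)\},\qquad |A(x)|=\inf\{\|\eta\|:\eta\in A(x)\}.
$$

The operator $A$ is *metrically subregular on $U$ with modulus $k\ge0$* if $d(x,A^{-1}(0))\le k|A(x)|$ for every $x\in U$ with $A(x)\neq\emptyset$.

The following standard fact is the only geometry used in the main proof.

**Lemma 2.1.** *If $y=J_r^A(u)$ and $z\in A^{-1}(0)$, then*

$$
d^2(y,z)+d^2(y,u)\le d^2(u,z). \tag{2.3}
$$

*Moreover, $A^{-1}(0)$ is closed.*

*Proof.* The inequality is trivial if $y\in\{u,z\}$. Otherwise, monotonicity applied to (2.2) and $0_z\in A(z)$ gives $\cos\angle_y(u,z)\le0$, so (2.1) applies. If $u$ is a limit of zeros, then (2.3) forces $y=u$, and (2.2) reads $0_u\in A(u)$. $\square$

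### 2.3 Subdifferentials

Let $\Gamma_0$ be the class of proper, convex, lower semicontinuous functions on $X$. For $f\in\Gamma_0$, set

$$
\partial f(x)=\{\eta\in T_xX: f(w)\ge f(x)+d(x,w)\,g_x(\eta,\mu_{x,w})\ \text{ for all }w\in X\}.
$$

By definition, the zeros of $\partial f$ are the minimizers of $f$. By [6, Section 3.1], $\partial f$ is monotone, satisfies the surjectivity condition, and has resolvent

$$
J_r^{\partial f}(u)=\operatorname*{argmin}_{w\in X}\Big[f(w)+\frac1{2r}d^2(w,u)\Big].
$$

## 3 Metric Subregularity and Rates of Convergence

We say that $x_n\to\bar x$ *linearly* if $d(x_n,\bar x)=O(q^n)$ for some $q\in(0,1)$. The convergence is *superlinear* if $d(x_{n+1},\bar x)\le\eta_n d(x_n,\bar x)$ for all large $n$, where $\eta_n\to0$.

**Theorem 3.1.** *Let $S=\bigcap_{i=1}^M A_i^{-1}(0)$ be nonempty, and let $\{x_n\}$, $\{y_n\}$ satisfy (1.1) and (1.2). Suppose that, for a bounded sequence $\kappa_n\ge0$,*

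$$
d(y_n,S)\le\kappa_n|A_M(y_n)|\qquad\text{for all large }n. \tag{3.1}
$$

*Put*

$$
D_n=d(x_n,S),\qquad \theta_n=\frac{\kappa_n\lambda_n}{\sqrt{1+\kappa_n^2\lambda_n^2}},\qquad q_n=\theta_n+3\delta_n .
$$

*Fix $q$ with $\limsup_n q_n<q<1$, as (1.2) permits, and let $K=3/(1-q)$. Then there is $\bar x\in S$ such that, for all large $n$,*

$$
D_{n+1}\le q_nD_n,\qquad D_n\le d(x_n,\bar x)\le KD_n. \tag{3.2}
$$

*In particular, $x_n\to\bar x$ linearly, and superlinearly if $\kappa_n\lambda_n\to0$.*

*Proof.* Consider only indices beyond which (3.1) holds and $q_n\le q$. For these, $\delta_n<1/3$. Write

$$
s_n=d(x_{n+1},x_n),\qquad h_n=d(y_n,S),\qquad p_n=d\big(y_n,x_n^{(M-1)}\big).
$$

By Lemma 2.1, no resolvent in the cycle increases the distance to a point $z\in S$, and

$$
d^2(y_n,z)+p_n^2\le d^2\big(x_n^{(M-1)},z\big)\le d^2(x_n,z).
$$

Taking the infimum over $z$ gives $h_n^2+p_n^2\le D_n^2$. By (3.1) and (2.2), $h_n\le\kappa_n\lambda_np_n$. Together these give $h_n\le\theta_nD_n$.

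For every $z\in S$ we also have

$$
s_n\le d(x_{n+1},y_n)+d(y_n,z)+d(z,x_n)\le\tfrac13s_n+2d(x_n,z),
$$

so $s_n\le3D_n$. Using this bound twice, we obtain

$$
D_{n+1}\le h_n+\delta_ns_n\le q_nD_n,\qquad s_n+KD_{n+1}\le(3+Kq)D_n=KD_n.
$$

By the second inequality, the closed balls with centres $x_n$ and radii $KD_n$ are nested. By the first, their radii tend to zero geometrically. Since $X$ is complete, they have a common point $\bar x$. As $d(\bar x,S)\le(K+1)D_n\to0$ and $S$ is closed, $\bar x\in S$. This proves (3.2) and linear convergence.

Finally, (3.2) gives $d(x_{n+1},\bar x)\le Kq_n\,d(x_n,\bar x)$, and $q_n\to0$ if $\kappa_n\lambda_n\to0$. $\square$

**Remark 1.** The convergence is also linear in the stronger quotient sense. Let $e_n=d(x_n,\bar x)$. For large $n$, we have $d(x_n,y_n)\ge D_n-h_n\ge(1-q)e_n/K$. Summing (2.3) over a cycle and applying Cauchy–Schwarz gives $d^2(y_n,\bar x)\le e_n^2-d^2(x_n,y_n)/M$. Therefore

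$$
e_{n+1}\le\left(\sqrt{1-\frac{(1-q)^2}{MK^2}}+3\delta_n\right)e_n .
$$

We now recover [7, Theorem 4.3]. For a single operator $A$ with zero set $S$, and for $\bar x\in S$, put

$$
\operatorname{sreg}^A_{\bar x}=\lim_{R\downarrow0}\ \sup_{x\in B(\bar x,R)\setminus S}\frac{d(x,S)}{|A(x)|},\qquad \sup\emptyset=0.
$$

**Corollary 3.2.** *Let $M=1$, and let $A=A_1$ have a nonempty zero set $S$ and be metrically subregular on $X$ with modulus $k$. Assume (1.1) and (1.2).*

*(i) The sequence $\{x_n\}$ converges linearly to some $\bar x\in S$. It converges superlinearly if $\lambda_n\to0$ or $\operatorname{sreg}^A_{\bar x}=0$.*

*(ii) If $x_0\notin S$, or if $\delta_n<1$ for every $n$, then there are $q\in[\frac12,1)$, $N\in\mathbb N$ and a bounded positive sequence $\{a_n\}$ such that*

$$
\limsup_n\frac{a_{n+1}}{a_n}\le\frac{k\limsup_n\lambda_n}{q},\qquad d(x_n,\bar x)\le a_nq^{n-N}d(x_0,S)\quad(n\ge1).
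$$

*Proof.* (i) Apply Theorem 3.1 with $q\ge\frac12$, taking $\kappa_n=d(y_n,S)/|A(y_n)|\le k$ if $y_n\notin S$ and $\kappa_n=0$ otherwise. Since $d(y_n,\bar x)\le d(x_n,\bar x)\to0$, we have $\limsup_n\kappa_n\le\operatorname{sreg}^A_{\bar x}$. Thus either condition gives $\kappa_n\lambda_n\to0$.

(ii) Suppose $D_0>0$, and set $b_n=D_n+1/n!$. By (3.2), there is $L>0$ with $d(x_n,\bar x)\le Lb_n$ for all $n$. For any fixed $N$, let $a_n=Lb_nq^{N-n}/D_0$. The distance estimate then holds, and for large $n$,

$$
\frac{a_{n+1}}{a_n}\le\frac1q\max\Big\{q_n,\frac1{n+1}\Big\}\le1 .
$$

Since $q_n\le k\lambda_n+3\delta_n$, both assertions about $\{a_n\}$ follow.

Suppose instead that $x_0\in S$ and all $\delta_n<1$. Whenever $x_n\in S$, we have $y_n=x_n$, so $d(x_{n+1},x_n)\le\delta_nd(x_{n+1},x_n)$. The sequence is therefore constant, and $a_n=1/n!$ works. $\square$

**Remark 2.** The proviso in (ii) is absent from [7] but cannot simply be deleted. On $\mathbb R$, take $A(x)=x$, $r_n=1$, $x_0=0$, $x_1=\epsilon_0=1$, and $\epsilon_n=0$ for $n\ge1$. Then $d(x_0,S)=0$, whereas $d(x_n,\bar x)=2^{1-n}$ for $n\ge1$.

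## 4 Normal Cones and Finite Termination

For a closed convex set $Z$ and $z\in Z$, the normal cone is

$$
N_Z(z)=\{\eta\in T_zX:g_z(\eta,\mu_{z,w})\le0\ \text{ for all }w\in Z\}.
$$

The nearest-point projection $P_Z$ is nonexpansive, and $\mu_{z,x}\in N_Z(z)$ when $z=P_Z(x)$ [4, Proposition II.2.4].

Finite termination needs no rate analysis, because its hypotheses force a whole ball to consist of solutions.

**Theorem 4.1.** *Let $\bar x\in S=\bigcap_iA_i^{-1}(0)$, $Z=A_M^{-1}(0)$, $\alpha>0$, and $B=B(\bar x,R)$ with $0<R\le+\infty$. Suppose that*

- *$B\cap Z\subseteq S$;*
- *for each $z\in B\cap Z$, the set $A_M(z)$ is a singleton and contains every vector of $N_Z(z)$ of norm at most $\alpha$.*

*Then $B\subseteq S$. If (1.1) holds, with $y_n\in B$ and $\delta_n<1$ for all large $n$, then $\{x_n\}$ is eventually constant with value in $S$.*

*Proof.* The closed set $Z$ is convex. Indeed, if $J_1^{A_M}$ moved a point of the segment between two zeros, then by (2.3) it would move that point strictly closer to both, contradicting the triangle inequality.

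Suppose $x\in B\setminus Z$. Then $z=P_Z(x)$ lies in $B$, and $A_M(z)$ contains both $0_z$ and $\alpha\mu_{z,x}\ne0_z$. This is impossible, so $B\subseteq Z$ and hence $B\subseteq S$.

Next, if $y=J_r^{A_i}(u)$ lies in $B$, then $u=y$. Otherwise the segment from $y$ to $u$ would contain a point $z\in B\subseteq S$ with $d(u,z)<d(u,y)$, contrary to (2.3). Going backwards through the cycle, we find $x_n=y_n\in S$ for large $n$. Then $d(x_{n+1},x_n)\le\delta_nd(x_{n+1},x_n)$, so $x_{n+1}=x_n$. $\square$

The case $M=1$, $R=+\infty$ gives [7, Theorem 5.3] without its condition on $\lambda_nd(x_n,x_{n+1})$.

## 5 Application to the Single and Double Sum Inexact Cyclic SPPA

Let $f=\sum_{i=1}^Mf_i$ with $f_i\in\Gamma_0$, and take $A_i=\partial f_i$ in (1.1). For a double sum $\sum_{i=1}^m\sum_{j=1}^{m_i}f_{i,j}$, we have $M=m_1+\dots+m_m$ and $f_M=f_{m,m_m}$. Put $C=\operatorname{argmin}f$, assumed nonempty, and $C_M=\operatorname{argmin}f_M$.

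Besides (1.2), the rate theorems [7, Theorems 6.3 and 6.5] assume the following for some $U\subseteq X$ and constants $k,\rho\ge0$:

- **(H1)** $\partial f_M$ is metrically subregular on $U$ with modulus $k$;
- **(H2)** $y_n\in U$ for all large $n$;
- **(H3)** $d(x,C)\le\rho\,d(x,C_M)$ for all $x\in U$.

Their further requirement that $\delta_n$ eventually stay below a constant less than $1$ follows from (1.2).

**Theorem 5.1.** *Assume (1.1), (1.2) and (H1)–(H3).*

*(i) If $f_1,\dots,f_M$ have a common minimizer, then $\{x_n\}$ converges linearly to a point of $C$. It converges superlinearly if, in addition, $\lambda_n\to0$ or $k\rho=0$.*

*(ii) If $k\rho=0$ and $C=\{\bar x\}$, then $x_n\to\bar x$ superlinearly, whether or not a common minimizer exists.*

*Proof.* By (H1)–(H3), $d(y_n,C)\le k\rho\,|\partial f_M(y_n)|$ for all large $n$.

(i) If $w$ is a common minimizer, then $f-f(w)$ is the sum of the nonnegative functions $f_i-f_i(w)$. Hence $C=\bigcap_i\operatorname{argmin}f_i=S$. Apply Theorem 3.1 with $\kappa_n=k\rho$.

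(ii) For large $n$ we have $y_n=\bar x$. The triangle inequality then gives $(1-\delta_n)\,d(x_{n+1},\bar x)\le\delta_n\,d(x_n,\bar x)$. $\square$

Given a common minimizer, the finite termination statements [7, Theorems 6.4 and 6.6] follow in the same way from Theorem 4.1. Their distance hypothesis is (H3) on $B$, which implies $B\cap C_M\subseteq C=S$.

**Remark 3.** The gap in [7] occurs at the start of the proof of its Lemma 6.2. There (2.3) is applied to every $\partial f_i$, with $z$ known only to minimize the sum. The resulting inequality, numbered (6.5) there, is

$$
d^2(y_n,z)+\sum_{i=1}^Md^2\big(x_n^{(i)},x_n^{(i-1)}\big)\le d^2(x_n,z)\qquad(z\in C).
$$

For $x_n=z$ it forces every resolvent to fix $z$, so $z$ minimizes every $f_i$. Conversely, a common minimizer makes it valid, by Lemma 2.1. Thus the added hypothesis in Theorem 5.1(i) is exactly what this inequality needs in order to hold from every starting point.

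**Remark 4.** A common minimizer is not necessary in every individual run. In logarithmic coordinates, [7, Example 7.1] has summands $|x+2|$, $2|x-3|$ and $4|x|$, with $r_n\ge2$, $x_0=5$, and $x_{n+1}$ between $x_n$ and $y_n$. The first two resolvents map $[-2,5]$ into itself, and the third maps it to $0$. Hence $y_n=0$ for all $n$, and Theorem 5.1(ii) covers this example with $U=\{0\}$ and $k=0$.

## 6 Counterexamples

It is well known that cyclic methods for inconsistent problems can settle into limit cycles; see [3] for projections. The cyclic method of Bačák [2] uses steps $r_n\to0$, which (1.2) excludes. The following examples show that the regularity hypotheses of [7] do not prevent such behaviour.

In each example $X=\mathbb R$ and $\epsilon_n=0$, so $\delta_n=0$. Each is also a double sum with one term in every block.

**Example 6.1 (a weighted Fermat–Torricelli problem).** Let

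$$
f_1(x)=4|x+2|,\qquad f_2(x)=4|x-2|,\qquad f_3(x)=|x|,
$$

with $r_n=1$ and $x_0=1$. Since $f(x)\ge16+|x|$ and $f(0)=16$, we have $C=C_3=\{0\}$. The resolvent of $a|x-c|$ moves $x$ towards $c$ by $\min\{a,|x-c|\}$. Every cycle is therefore

$$
1\longmapsto-2\longmapsto2\longmapsto1.
$$

Conditions (1.2) and (H1)–(H3) hold with $U=(-2,2)$, $k=2$ and $\rho=1$, but $x_n=1\notin C$ for all $n$. This disproves [7, Theorems 6.3 and 6.5].

**Example 6.2 (global subregularity).** Let

$$
f_1(x)=\tfrac12(x+1)^2,\qquad f_2(x)=\tfrac12(x-1)^2,\qquad f_3(x)=\tfrac12x^2 .
$$

Again $C=C_3=\{0\}$, and (H1)–(H3) hold with $U=\mathbb R$ and $k=\rho=1$. With $t_n=1/(1+r_n)$, the resolvent of $\frac12(x-c)^2$ is $x\mapsto c+t_n(x-c)$. Thus

$$
x_{n+1}=t_n(1-t_n)^2+t_n^3x_n .
$$

For $r_n=1$, the iterates converge to $1/7\notin C$. For $r_n=n+1$ and $x_0=0$, we have $\lambda_n\to0$ but $x_{n+1}\ge1/(4(n+2))$. So the superlinear assertion fails as well.

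**Example 6.3 (no finite termination).** Keep only $f_1$ and $f_2$ from Example 6.2, with $r_n=1$ and $x_0=0$. Then $C=\{0\}$, $C_2=\{1\}$ and $x_n=(1-4^{-n})/3$.

The iterates stay in $B=(-\frac12,\frac12)$, where $d(x,C)\le d(x,C_2)$, and $\lambda_nd(x_n,x_{n+1})\to0$. The normal cone and single-valuedness conditions hold vacuously because $B\cap C_2=\emptyset$. All hypotheses of [7, Theorems 6.4 and 6.6] are satisfied, yet the sequence is strictly increasing.

## 7 Conclusions and Remarks

Under (1.2), a common zero and an error bound for the last operator, the rate theory of (1.1) reduces to the nesting of the closed balls with centres $x_n$ and radii $K\,d(x_n,S)$. The argument is the same for any number of resolvents, and it uses neither local compactness nor uniqueness of the solution.

For sums without a common minimizer, the hypotheses of [7] suffice in the degenerate case of Theorem 5.1(ii), but not in general. A Fermat–Torricelli problem with distinct target points has no common minimizer, so a general convergence result for it requires other hypotheses or another choice of steps, such as that of [2].
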